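# Approximating every curve by tree reduction in radial networks with two R/X ratios

Claude

*Autonomous unpublished manuscript*

**Abstract** Tree reduction replaces a radial power network by a curve that relates the voltage at its root to the power it delivers. We ask which curves occur when the non-root nodes have constant power injections of arbitrary sign and all voltage magnitudes lie in a given, arbitrarily narrow band. With two R/X ratios, every continuous function is approximated by a network that is monotone, meaning that the voltage maps of the reduction are increasing and the line angles are below 90°. With one ratio, monotone networks yield only concave nondecreasing functions of the squared voltage, up to a rotation and an additive constant. If monotonicity is dropped, a single path with two ratios approximates every continuous curve inside the band. This follows from our main theorem: a smooth embedding of a convex open set of states is a limit of transfer maps of such paths if and only if it preserves a certain volume. We do not bound the number of nodes or, for paths, the internal power flows.

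# 1 Introduction

A subtree of a radial power network interacts with the rest of the network through two quantities: the voltage magnitude at its root and the complex power it delivers there. Beck, Beck, Levron, Shtof and Tetruashvili [4] turned this observation into a global method for optimal power flow (OPF). Their *tree reduction method* repeatedly replaces a subtree by a curve of voltage-power pairs. Under an invertibility assumption, each curve is the graph of a *voltage transfer function*. To carry out the induction, they enlarge their class of *restricted radial networks* to *curved radial networks* (CRNs), whose leaves may carry arbitrary continuous curves.

In this paper we study the inverse problem: which functions and curves can tree reduction produce? If all non-root nodes have constant power, the delivered power varies only through the line losses. One might therefore expect a narrow class of curves, whose structure an OPF algorithm could exploit.

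Earlier work points in both directions. For a uniform R/X ratio, the high-voltage solution has strong convexity and monotonicity properties [7], although convexity of the solvability set can fail for unequal ratios [8]. On the other hand, long feeders with generation can have several solution branches [16], more than one solution can respect the voltage limits [13], and OPF problems can have several local optima [6]. These works exhibit particular phenomena. To our knowledge, the range of possible curves has not been determined.

We show that, once two R/X ratios are present and injections of both signs are allowed, no restriction survives approximation. Every continuous function is approximated by a network that satisfies the invertibility assumption in a strong, monotone form. Every continuous curve inside the voltage band is approximated by a path, so CRNs are limits of restricted radial networks. We also treat a path as a two-port. For embeddings of convex sets of states, we prove that the only obstruction to approximation is the conservation of one volume form. All of this holds in any voltage band, however narrow. The constructions have unbounded size, and the paths carry unbounded internal flows.

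The closest result we know for electrical networks is the universal approximation theorem of [14]. It concerns resistive circuits with diodes and controlled voltage sources, whereas we use only series impedances and constant injections on a tree.

Several of our tools come from elsewhere. The equations of a line are the DistFlow equations [3], and their continuous limit is studied in [16]. The last step in the proof of Theorem 1 follows the saturation technique of Agrachev and Sarychev [1]. Lemma 6 is a version of known density theorems for shear maps [2,5,15], and universality after rescaling near an elliptic point appears in [10]. Approximate controllability of Hamiltonian maps is proved in [12] for other control potentials. Our difficulty is that a line cannot have negative length, the injections directly supply only one potential with both signs, and the voltage must stay in the band. We overcome it by focusing the states into a tiny voltage range, acting on them there, and undoing the focusing with a mirrored feeder.

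## 1.1 Paper layout

Section 2 describes the model, and Sect. 3 defines the objects to be classified. Section 4 states the three theorems and illustrates them. Their proofs occupy Sects. 5, 6 and 7.

## 1.2 Mathematical notation

We write $z^*$, $\operatorname{re}(z)$ and $\operatorname{im}(z)$ for the conjugate, real part and imaginary part of $z$. Smooth means $C^\infty$. An *embedding* is an injective smooth map with injective differential, and *Jacobian* means Jacobian determinant. Composition is written as juxtaposition and is taken on its natural domain. For a vector field $Y$ on an open set, $e^{tY}$ is its time-$t$ map, defined at the points whose trajectories stay in that set.

We write $F_m\to F$ on an open set $V$ if every compact subset of $V$ eventually lies in the domain of $F_m$, and $F_m$ converges to $F$ on it uniformly with all derivatives. Such limits commute with composition. For embeddings between open sets of equal dimension, they also commute with inversion. Error terms $O(\cdot)$ in expansions with respect to a small parameter are understood in this topology.

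# 2 Power system modeling

A *network* is a tree with root $1$ and an impedance $z_{kj}\neq0$ on each line $\{k,j\}$. Its voltages and injected powers satisfy
$$
s_k=\sum_{j\sim k}\frac{v_k(v_k-v_j)^*}{z_{kj}^*}.
$$
Every node $k\ne1$ is a PQ node, that is, $s_k$ equals a given $\hat s_k\in\mathbb C$. At the root, $v_1>0$ and $s_1$ is free. We fix a *band* $[a,b]$ with $0<a<b$, and require $|v_k|\in[a,b]$ for all $k$. A pair $(\mathbf v,\mathbf s)$ that meets these requirements is *feasible*. Networks with at least two nodes are restricted radial networks in the sense of [4].

A *conductor* is a number $z\in\mathbb C$ with $|z|=1$ and nonnegative real and imaginary parts. It specifies an R/X ratio. A line of conductor $z$ and *length* $t>0$ has impedance $tz$. Two distinct conductors are linearly independent over $\mathbb R$.

A *state* $(\nu,\sigma)$ consists of a voltage magnitude and a complex power flowing toward the root. An injection $s$ and a line of impedance $\zeta$ act on states by
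$$
T_s(\nu,\sigma)=(\nu,\sigma+s),\qquad 
L_\zeta(\nu,\sigma)=\left(\Big|\nu-\frac{\zeta\sigma^*}{\nu}\Big|,\ \sigma-\zeta\frac{|\sigma|^2}{\nu^2}\right);
\tag{1}
$$
see [4, Lemma 1]. The ratio of the parent's voltage to the child's is $1-\zeta\sigma^*/\nu^2$. The absolute value of its argument is the *line angle*. For $\lambda>0$, the scaling $S_\lambda(\nu,\sigma)=(\nu,\lambda\sigma)$ satisfies
$$
S_\lambda T_sS_\lambda^{-1}=T_{\lambda s},\qquad S_\lambda L_\zeta S_\lambda^{-1}=L_{\zeta/\lambda}.
\tag{2}
$$

Given a conductor $z$, we introduce real coordinates by
$$
\sigma=z(P+iQ),\qquad u=\log\nu,\qquad y=-P/\nu .
$$
Impedances in series add, so $t\mapsto L_{tz}$ is a flow. By (1), its equations are
$$
\dot u=-Pe^{-2u},\qquad \dot P=-(P^2+Q^2)e^{-2u},\qquad \dot Q=0,
\tag{3}
$$
or equivalently
$$
\dot\nu=y,\qquad \dot y=Q^2/\nu^3,\qquad \dot Q=0.
\tag{4}
$$
The injection $T_{z(p+iq)}$ maps $(\nu,y,Q)$ to $(\nu,\,y-p/\nu,\,Q+q)$.

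Finally, let
$$
W(\nu)=\log\nu+\frac1{2\nu^2}.
$$
This function decreases on $(0,1]$ and increases on $[1,\infty)$. The model is invariant under $(\mathbf v,\mathbf s)\mapsto(c\mathbf v,c^2\mathbf s)$, and the equation $W(ca)=W(cb)$ has a solution $c>0$. In the proofs we may therefore assume that $W(a)=W(b)$, and hence that $a<1<b$.

# 3 Terminology and problem statement

## 3.1 Monotone networks

Tree reduction assigns an interval $U_k$ and a function $\Phi_k:U_k\to\mathbb C$ to each node $k$. For a leaf, $U_k=[a,b]$ and $\Phi_k=0$. For a child $k$ of $j$, put
$$
(\tilde\nu_k(\nu),\tilde\sigma_k(\nu))=L_{z_{kj}}T_{\hat s_k}(\nu,\Phi_k(\nu)),\qquad \nu\in U_k .
$$
The *invertibility assumption* says that each $\tilde\nu_k$ is invertible. The voltage transfer functions are then $\phi_k=\tilde\sigma_k\circ\tilde\nu_k^{-1}$, and
$$
U_j=[a,b]\cap\bigcap_k\tilde\nu_k(U_k),\qquad \Phi_j=\sum_k\phi_k,
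$$
where $k$ ranges over the children of $j$. By [4, Theorem 1], the feasible root voltages form the interval $U_1$. Each of them belongs to exactly one feasible pair, for which $s_1=-\Phi_1(v_1)$. We call $\Phi_1$ the *characteristic* of the network.

**Definition 1** (*monotone network*) A network is **monotone** if every $U_k$ has nonempty interior and, for every $k\neq1$ and $\nu\in U_k$, we have $\tilde\nu_k'(\nu)>0$ and the line angle is less than $\pi/2$.

## 3.2 Feeders

Let $\Omega$ be the set of states with $a<\nu<b$. In the coordinates $(u,P,Q)$ it is the slab $I\times\mathbb R^2$, where $I=(\log a,\log b)$.

**Definition 2** (*attainable map*) A **feeder map** is a finite composition of injections and lines. It is restricted to the open set of states that remain in $\Omega$ throughout, including at the interior points of the lines. Its **length** is the sum of the lengths of its lines. A smooth map from an open subset of $\Omega$ into $\Omega$ is **attainable with length** $\ell\in[0,\infty]$ if it is a limit of feeder maps whose lengths have upper limit at most $\ell$.

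Our problem is to describe, for given conductors, the limits of characteristics of monotone networks, the attainable maps, and the limits of the curves $(v_1,-s_1)$ of paths.

# 4 The approximation theorems

## 4.1 Functions

**Theorem 1** (the transfer function theorem)

(a) *If all lines of a monotone network have the same conductor $z$, then $\Phi_1(\nu)=z\,(g(\nu^2)+iq)$, where $q$ is a real constant and $g$ is real, concave and nondecreasing.*

(b) *Let $z_1\ne z_2$ be conductors, let $f:[a,b]\to\mathbb C$ be smooth, and let $r\ge0$ be an integer and $0<\varepsilon<(b-a)/2$. There is a monotone network with these conductors such that*
$$
[a+\varepsilon,b-\varepsilon]\subseteq U_1,\qquad \|\Phi_1-f\|_{C^r(U_1)}<\varepsilon .
$$
*At every feasible pair, all line angles, all line power flows and all non-root injections are less than $\varepsilon$ in absolute value.*

For $r=0$, continuity of $f$ suffices, since $f$ can be smoothed. Attaching the root to a new root by a short line turns $\Phi_1$ into a single voltage transfer function, with an arbitrarily small further error. Part (a) rests on the concavity used in [7] and is included for contrast.

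### 4.1.1 Example

Consider the OPF problem of minimizing $\operatorname{re}(s_1)$, or equivalently the active losses, on a monotone network. With one conductor, part (a) shows that the highest feasible root voltage is optimal. With two conductors, however close, the objective can approximate any smooth function of $v_1$.

For instance, take the band $[0.99,1.01]$, $r=2$ and $f(\nu)=-\sin(100\pi m(\nu-0.99))$. For small $\varepsilon$, the problem has exactly $m$ local minimizers in the interior of $U_1$. Thus the grid search that ends the method of [4] cannot in general be replaced by a search that assumes unimodality, even for loss minimization.

## 4.2 Maps

In the next theorem, convexity and Jacobians refer to the coordinates $(u,P,Q)$. A Jacobian of $1$ means that the form $d\nu\wedge dP\wedge dQ/\nu$ is preserved.

**Theorem 2** (the feeder theorem)

(a) *Let one conductor be given. Let $V\subseteq I\times\mathbb R$ be open and convex, and let $F:V\to I\times\mathbb R$ be an embedding with Jacobian $1$. Then $(u,P,Q)\mapsto(F(u,P),Q)$ is attainable with length $0$.*

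(b) *Let two distinct conductors be given. Let $V\subseteq\Omega$ be open and convex, and let $F:V\to\Omega$ be an embedding. Then $F$ is attainable if and only if its Jacobian is identically $1$. In that case it is attainable with length $0$.*

For example, $(\nu,\sigma)\mapsto(\nu,\sigma+f(\nu))$ is attainable with two conductors for every smooth $f$. A feeder of constant-power nodes can therefore imitate any smooth voltage-dependent load.

## 4.3 Curves

**Theorem 3** (the curve theorem) *Let $\Gamma:[0,1]\to(a,b)\times\mathbb C$ be smooth. Assume either that two distinct conductors are given, or that one conductor is given and $\Gamma$ is an embedding along which $Q$ is constant. Let $a<a'<b'<b$, let $r\geq0$ be an integer, and let $\varepsilon>0$. There is a path network with the given conductors, rooted at one end and with its leaf voltage restricted to $[a',b']$, such that:*

1. *For every $t\in[0,1]$, exactly one feasible pair has leaf voltage magnitude $(1-t)a'+tb'$.*
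2. *The resulting curve $t\mapsto(v_1,-s_1)$ is within $\varepsilon$ of $\Gamma$ in $C^r$.*
3. *All lines have equal length. The total length, all line angles and all $|\hat s_k|$ are less than $\varepsilon$.*

With two conductors, the curve may be tied in any knot. With one conductor $z$, take the band $[0.99,1.01]$, $r=1$ and $\Gamma(t)=(1+0.005\cos\pi mt,\ zt)$. For small $\varepsilon$ we obtain a path of identical lines with exactly $m$ feasible pairs at $v_1=1$.

**Corollary 1** *For every CRN with at least two nodes and every $\varepsilon>0$, the leaf curves can be changed uniformly by less than $\varepsilon$ so that the following holds. The feasible voltage vectors of the changed CRN are exactly the restrictions of those of a larger restricted radial network, all of whose non-root nodes are PQ nodes.*

*Proof* Choose two conductors and a band whose interior contains the voltage ranges of the leaf curves. Smooth each curve and apply Theorem 3. Identify the root of each resulting path with the corresponding leaf, and give that node zero injection and voltage interval $[a,b]$. By (1), the path imposes on that node exactly the curve in item 2. ∎

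These are existence results, and they say nothing about dynamic stability. In Theorem 1(b), the small flows are paid for by many branches of large impedance. In Theorems 2 and 3, the small length is paid for by large flows inside the feeder.

# 5 Proof of the transfer function theorem

We use the convergence of Euler's method in the following standard form.

**Lemma 1** *Suppose that $(G_h-\mathrm{id})/h\to Y$ on an open set $V$ as $h\downarrow0$. Let $K$ be a compact set whose $Y$-trajectories stay in $V$ up to time $\tau$. Then, for small $h$, the iterates $G_h^j$ with $jh\le\tau$ are defined on $K$, and $G_h^j-e^{jhY}\to0$ with all derivatives, uniformly on $K$ and in $j$.*

*Proof* On a compact neighborhood of the trajectories, the errors satisfy $d_{j+1}\le(1+Ch)d_j+o(h)$, so they tend to zero. For the derivatives, apply this argument to $(\mathbf x,\mathbf w)\mapsto(G_h(\mathbf x),DG_h(\mathbf x)\mathbf w)$ and use induction. ∎

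## 5.1 One conductor

*Proof of Theorem 1(a)* The stated form holds at leaves. It is preserved by sums, restrictions and the addition of constants. It remains to consider a line of length $t$.

Let $w$ and $\tilde w$ be the squared voltages at the child and the parent. At the child, $P=g(w)$ and $Q$ is constant. The line does not change $Q$, and the angle condition gives $w-tP>0$. Hence (1) yields
$$
w=tg(w)+C(w,\tilde w),\qquad t\tilde P=C(w,\tilde w)-\tilde w,\qquad C=\sqrt{w\tilde w-t^2Q^2}.
$$
The function $C$ is concave. Its partial derivatives $C_1,C_2$ are positive, and $C_1+C_2=(w+\tilde w)/(2C)\ge1$.

Regard $w$ as a function of $\tilde w$, so that $w'>0$. With $\alpha=1-tg'-C_1$, we have $\alpha w'=C_2$. Therefore $0<\alpha\le1-C_1\le C_2$ and $w'\ge1$. It follows that $t\tilde P'=C_1w'+C_2-1\ge0$.

Let $H\le0$ be the Hessian form of $C$ evaluated on $(w',1)$. Then $\alpha w''=tg''(w')^2+H\le0$, and so $t\tilde P''=C_1w''+H\le0$. ∎

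## 5.2 Two conductors

An *arc* is a smooth curve of states, defined on a nondegenerate compact interval, along which $\nu$ has positive derivative. We identify it with the function $\sigma(\nu)$ of which it is the graph.

Fix $\theta\in(0,\pi/2)$. Consider the monotone networks with conductors $z_1,z_2$ that satisfy Definition 1 with $\theta$ in place of $\pi/2$, including the network with one node. Let $\mathcal N$ be the set of arcs that are $C^\infty$ limits of their suitably parameterized characteristics. An arc that is a limit of members of $\mathcal N$ is again a member. Below, $z$ denotes either conductor.

**Lemma 2** *The set $\mathcal N$ is preserved by the following operations:*

1. *The maps $S_\lambda$ and $T_s$.*
2. *Addition of two functions on the intersection of their domains, if it has interior.*
3. *The map $L_{tz}$ followed by restriction to the band, if the line angles are less than $\theta$ and both the image and its restriction are arcs.*
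4. *The map $\Gamma\mapsto e^{\tau Y}\Gamma$, where $\tau\ge0$ and $Y$ is the field*
$$
\dot\nu=y,\qquad \dot y=\frac{Q^2}{\nu^3}-\frac p\nu+\gamma y,\qquad \dot Q=q+\gamma Q
\tag{5}
$$
*with real constants $p,q,\gamma$, if $e^{tY}\Gamma$ is an arc in $\Omega$ for all $t\in[0,\tau]$.*

*Proof* By (2), $S_\lambda$ is realized by scaling the network. Addition is realized by identifying two roots. The map $L_{tz}T_s$ is realized by giving the root the injection $s$ and attaching it to a new root. The conditions in item 3 are open, so they also hold for close approximations. Taking $s=0$ gives item 3, and letting $t\to0$ gives $T_s$. For item 4, apply Lemma 1 to $G_h=S_{e^{\gamma h}}T_{hz(p+iq)}L_{hz}$. For small $h$, each step meets the conditions of item 3 and stays in $\Omega$. ∎

**Lemma 3** *If $a<c<d<b$, then the zero function on $[c,d]$ belongs to $\mathcal N$.*

*Proof* The one-node network gives the zero function on $[a,b]$. Fix $w_0\in(c^2,d^2)$. For small $h>0$, choose $s$ with $zs^*=h/2+i\sqrt{hw_0-h^2/4}$. On states $(\nu,0)$, the map $L_zT_s$ changes $w=\nu^2$ to
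$$
w+h(w_0/w-1).
$$
For small $h$, this function has positive derivative and maps $[a^2,b^2]$ into itself, and the line angles are less than $\theta$. Applying $S_\lambda$ and letting $\lambda\to0$ gives the zero function on the image interval.

By Lemma 1, we obtain the zero function on every forward image of $[a^2,b^2]$ under the flow $\dot w=w_0/w-1$. The travel time from $a^2$ to $c^2$ tends to infinity as $w_0\downarrow c^2$. The travel time from $b^2$ to $d^2$ tends to infinity as $w_0\uparrow d^2$. In each limit the other time stays bounded, so the two times agree for some $w_0$. ∎

Call an analytic germ of an arc at $\nu=1$ *available* if all its sufficiently short subarcs with $\nu=1$ in their interior belong to $\mathcal N$. Its *slope* is $\sigma'(1)$.

**Lemma 4** *Every complex number is the slope of an available germ.*

*Proof* Lemma 3 gives slope $0$. Take an available germ of slope $m=z(m_1+im_2)$ and a number $k\in\mathbb R$. Translate the germ so that it passes through $(\nu,y,Q)=(1,0,k)$. This point is an equilibrium of (5) with $p=k^2$ and $q=\gamma=0$. Under that flow, the tangent vector $(\xi,\eta,m_2)$ starts at $(1,-m_1,m_2)$ and satisfies
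$$
\dot\xi=\eta,\qquad \dot\eta=-2k^2\xi+2km_2 .
$$
Follow the flow for a short time $t$ and then apply $S_{\xi(t)}$. The new germ is available by Lemma 2. Its slope is
$$
z(-\eta(t)+im_2)=m+z\big(2k(k-m_2)t+O(t^2)\big),
$$
where the last factor is real. The admissible time and the error term are uniform for bounded $m$ and $k$.

In particular, some nonzero slope occurs. If $m_2\neq0$, the choices $k=2m_2$ and $k=m_2/2$ move the slope continuously in the two directions along $m+\mathbb Rz$. Finitely many steps therefore reach any point of that line. Writing $m=\alpha_1z_1+\alpha_2z_2$, we can thus change either coefficient arbitrarily while the other is nonzero. Such changes reach every nonzero $m$. ∎

The next lemma stretches a germ over the whole band. It relies on an exact invariant line of (5).

**Lemma 5** *The functions $\nu\mapsto\pm iz\nu$ on $[a,b]$ belong to $\mathcal N$.*

*Proof* We treat the plus sign. For the other, change the signs of $Q$ and $q$ throughout. Let $0<\gamma<1$, and let $Y$ be the field (5) with $p=1$ and $q=-\gamma$. With $\mathbf o=(1,0,1)$ and $\mathbf d=(1,\gamma,1)$, substitution gives
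$$
Y(\mathbf o+\kappa\mathbf d)=\gamma\kappa\mathbf d .
$$
The line $\mathbf o+\kappa\mathbf d$ is thus invariant, and the flow expands it. It is the graph of
$$
\sigma(\nu)=z\big(i\nu-\gamma\nu(\nu-1)\big).
\tag{6}
$$

The matrix $DY(\mathbf o)$ has eigenvalues $\gamma$ and $\gamma/2\pm i\sqrt{2-\gamma^2/4}$. Give $\mathbb C^3$ an inner product in which its eigenvectors are orthogonal. On a small complex ball around $\mathbf o$, we then have $\operatorname{re}\langle DY\mathbf w,\mathbf w\rangle\le\frac32\gamma|\mathbf w|^2$. Trajectories in this ball therefore separate by a factor of at most $e^{3\gamma t/2}$ in time $t$.

By Lemma 4 and a translation, there is an available germ $\Gamma(\kappa)=\mathbf o+\kappa\mathbf d+O(\kappa^2)$. Put $\Gamma_t(\kappa)=e^{tY}\Gamma(e^{-\gamma t}\kappa)$. Its starting point differs from $\mathbf o+e^{-\gamma t}\kappa\mathbf d$ by at most $Ce^{-2\gamma t}|\kappa|^2$. Hence
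$$
|\Gamma_t(\kappa)-\mathbf o-\kappa\mathbf d|\le Ce^{-\gamma t/2}|\kappa|^2
\tag{7}
$$
for all $t\ge0$ and complex $|\kappa|\le2\rho$. Here $\rho$ is so small that the same comparison keeps both trajectories in the ball. By Cauchy's estimates, after decreasing $\rho$, every $\Gamma_t$ is an arc in $\Omega$ on $[-\rho,\rho]$, and these arcs converge smoothly to the line.

Let $K\subseteq[-\rho,\rho]$ be a compact interval with $0$ in its interior. For large $t$, the arc $\Gamma(e^{-\gamma t}K)$ is in $\mathcal N$. Its image at each time $t'\le t$ is a subarc of $\Gamma_{t'}$. By Lemma 2, $\Gamma_t(K)\in\mathcal N$, and so $\mathbf o+K\mathbf d\in\mathcal N$.

The flow stretches a suitable such segment onto the graph of (6) over any given $[c,d]$ with $a<c<1<d<b$. Now let $c\to a$, $d\to b$ and $\gamma\to0$. ∎

*Proof of Theorem 1(b)* Let $\mathcal K$ be the set of functions in $\mathcal N$ with domain $[a,b]$. It is a closed convex cone that contains the constants. Hence $\mathcal E=\mathcal K\cap(-\mathcal K)$ is a closed real subspace. We divide all powers by $z_1$, so that functions take the values $P+iQ$.

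Let $f\in\mathcal E$. By (3), $L_{hz_1}$ maps its graph to that of $f+hN(f)+O(h^2)$, where
$$
N(f)=\frac{\operatorname{re}(f)f'}{\nu}-\frac{|f|^2}{\nu^2},
$$
and it moves the endpoints of the domain by $O(h)$. Restrict to the band, add $-f$, divide by $h$ and let $h\to0$. This shows that $N(f)\in\mathcal K$.

By Lemma 5, $i\nu\in\mathcal E$. For $g\in\mathcal E$ and real $t$,
$$
N(i\nu+tg)=-1+t\,\frac{i\operatorname{re}(g)-2\operatorname{im}(g)}{\nu}+t^2N(g).
$$
Add $1$, divide by $|t|$, and let $t\to0$ from either side. We obtain
$$
g\in\mathcal E\quad\Longrightarrow\quad \frac{i\operatorname{re}(g)-2\operatorname{im}(g)}{\nu}\in\mathcal E .
$$
The map $c\mapsto i\operatorname{re}(c)-2\operatorname{im}(c)$ is a bijection of $\mathbb C$. By induction, $\mathcal E$ contains $c\nu^{-k}$ for all $c\in\mathbb C$ and $k\ge0$. Polynomials in $1/\nu$ are dense in $C^\infty([a,b])$, so $\mathcal E$ contains every smooth function.

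Take $\theta\le\varepsilon$ and a network that approximates the given function. Replace it by $m$ copies with a common root, each scaled by $S_{1/m}$. The characteristic and the voltages are unchanged, while the line flows and non-root injections are divided by $m$. Taking $m$ large completes the proof. ∎

# 6 Proof of the feeder theorem

## 6.1 A density lemma

The following argument is of the kind used in [2,5,15]. We include it because our maps must stay in a slab. Let $\mathcal D_d$ be the space of divergence-free vector fields on $\mathbb R^n$ whose components are homogeneous polynomials of degree $d$.

**Lemma 6** *Let $n\in\{2,3\}$ and $O=I_0\times\mathbb R^{n-1}$, where $I_0$ is an open interval containing $0$, possibly unbounded. Let $\mathcal A$ be a family of smooth maps from open subsets of $O$ into $O$ that contains the identity and is closed under composition and limits. Let $\mathfrak g$ be the set of polynomial fields $Y$ on $O$ with $e^{tY}\in\mathcal A$ for all real $t$.*

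(a) *The set $\mathfrak g$ is a Lie algebra.*

(b) *Suppose that $\mathfrak g$ contains $\mathcal D_0$, $\mathcal D_1$ and a nonzero element of $\mathcal D_2$. Let $V\subseteq\mathbb R^n$ be open and convex, and let $F_0,F_1:V\to O$ be embeddings with the same constant Jacobian. Then $F_1F_0^{-1}\in\mathcal A$.*

*Proof* For (a), apply Lemma 1 to $e^{hY_1}e^{hY_2}$ and to the group commutator of $e^{\sqrt hY_1}$ and $e^{\sqrt hY_2}$.

For (b), we use the fact that each $\mathcal D_d$ is an irreducible module over $\mathcal D_1\cong\mathfrak{sl}_n$ [9, Sects. 11.1 and 13.2]. Thus $\mathcal D_2\subseteq\mathfrak g$. The bracket of $x_1^2\partial_2\in\mathcal D_2$ with $x_2^d\partial_1\in\mathcal D_d$ is a nonzero element of $\mathcal D_{d+1}$. By induction, $\mathfrak g$ contains all polynomial divergence-free fields.

After an affine change of $V$, we may assume that $0\in V$ and that both Jacobians are $1$. For $F=F_0$ or $F_1$, the maps $F(0)+(F(t\mathbf x)-F(0))/t$ join $F$ smoothly to an affine map. Affine maps with Jacobian $1$ form a connected group. Hence there is a smooth family of embeddings $F_t:V\to\mathbb R^n$ with Jacobian $1$, equal to $F_0$ for $t\le1/3$ and to $F_1$ for $t\ge2/3$.

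It suffices to treat a relatively compact convex open subset of $V$, which we rename $V$. Compose $F_t$ with the linear map that multiplies $x_1$ by $\mu(t)$ and divides $x_2$ by $\mu(t)$. Here $\mu$ is smooth, $0<\mu\le1$, $\mu(0)=\mu(1)=1$, and $\mu$ is small on $[1/3,2/3]$. This arranges that $F_t(V)\subseteq O$ for all $t$.

The field $Y_t=(\partial_tF_t)F_t^{-1}$ is divergence-free on $F_t(V)$, which is diffeomorphic to a convex set. It therefore has a stream function or a vector potential. Approximating this potential by polynomials on compact sets shows that $Y_t$ is a limit of fields in $\mathfrak g$. Thus $e^{hY_t}\in\mathcal A$. By Lemma 1, applied to $(t,\mathbf x)\mapsto(t+h,e^{hY_t}\mathbf x)$, compositions of these maps converge to $F_1F_0^{-1}$. ∎

## 6.2 Focusing

Until the proof of part (b), we use one conductor $z$ and the coordinates $(\nu,y,Q)$. Flows of states are taken in $\Omega$. We need three rules.

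- Lengths add under composition. A limit of attainable maps is attainable with the upper limit of their lengths.
- If $F$ is attainable with length $\ell$, then $S_\lambda FS_\lambda^{-1}$ is attainable with length $\ell/\lambda$. This follows from (2).
- Let $R(\nu,y,Q)=(\nu,-y,Q)$. If an embedding $F$ is attainable with length $\ell$, then so is $RF^{-1}R$. Indeed, $RL_{tz}^{-1}R=L_{tz}$ by (4), and $RT_{z(p+iq)}^{-1}R=T_{z(p-iq)}$.

For $c\ge0$, define
$$
X_c=y\,\partial_\nu+\Big(\frac{Q^2}{\nu^3}-cW'(\nu)\Big)\partial_y,\qquad Z=X_1-2y\,\partial_y-2Q\,\partial_Q,
$$
and $\Lambda_c(\nu,y,Q)=(\nu,\,y-cW'(\nu),\,Q)$.

**Lemma 7** *The map $\Lambda_c$ is attainable with length $0$. For every $\tau\ge0$, the map $S_{e^{2\tau}}e^{\tau Z}$ is attainable with length $1/2$.*

*Proof* With $k=\sqrt c$, consider the feeder map of length $h$
$$
G_h=T_{z(hc+ik)}\,L_{hz/2}\,T_{-2izk}\,L_{hz/2}\,T_{izk}.
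$$
The mean of $(Q+k)^2$ and $(Q-k)^2$ is $Q^2+c$, and $W'(\nu)=\nu^{-1}-\nu^{-3}$. Hence $G_h=\mathrm{id}+hX_c+O(h^2)$. By Lemma 1, $e^{tX_c}$ is attainable with length $t$ for $t\geq0$. The first claim follows because $e^{hX_{c/h}}\to\Lambda_c$ as $h\to0$.

For the second claim, let $h=\tau/m$. The map $S_{e^{2\tau}}(S_{e^{-2h}}e^{hX_1})^m$ is the composition of the maps $S_{e^{2jh}}e^{hX_1}S_{e^{2jh}}^{-1}$ for $0\le j<m$. It is therefore attainable with length $\sum_jhe^{-2jh}$, which tends to $(1-e^{-2\tau})/2$. Now apply Lemma 1. ∎

From now on, $\delta=e^{-\tau}$ tends to zero along $\tau\in2\pi\mathbb N$. Define
$$
M_\delta(x_1,x_2,Q)=(1+\delta x_1,\ \delta x_2,\ \delta^2Q),\qquad \Psi_\delta=M_\delta^{-1}e^{\tau Z},
$$
$$
\Delta=\{(\nu,y):y^2/2+W(\nu)<W(a)\}.
$$
The set $\Delta$ lies in $(a,b)\times\mathbb R$ and contains $(a,b)\times\{0\}$. The next lemma says that the distortion caused by focusing has a limit. Its proof is the classical linearization argument of Koenigs and Poincaré.

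**Lemma 8** *On an open neighborhood of $\Delta\times\{0\}$, the maps $\Psi_\delta$ converge to an embedding $\Psi=(\psi(\nu,y,Q),Q)$. The map $\psi$ is even in $Q$, and $\psi_0=\psi(\cdot,\cdot,0)$ has Jacobian $1$ on $\Delta$.*

*Proof* The point $(1,0,0)$ is a sink of $Z$, with eigenvalues $-1\pm i$ and $-2$. Its basin $B$ in $\Omega$ is open. On the plane $Q=0$, the function $y^2/2+W(\nu)$ has derivative $-2y^2$ along $Z$ and has compact sublevel sets. By LaSalle's principle, $\Delta\times\{0\}\subseteq B$.

Put $\boldsymbol\xi=(\nu-1,y)$, $\mu=e^{-2\pi}$ and $g=e^{2\pi Z}$. Near the sink, $g$ is holomorphic and
$$
g(\boldsymbol\xi,Q)=\big(\mu\boldsymbol\xi+O(|\boldsymbol\xi|^2+|Q|^2),\ \mu^2Q\big).
$$
On a small complex ball, the iterates $(\boldsymbol\xi_m,Q_m)$ are $O(\mu^{3m/4})$. Hence
$$
|\mu^{-m-1}\boldsymbol\xi_{m+1}-\mu^{-m}\boldsymbol\xi_m|=O(\mu^{m/2}).
$$
The maps $\Psi_{\mu^m}=(\mu^{-m}\boldsymbol\xi_m,Q)$ thus converge uniformly on this ball. Their limit $\Psi$ is holomorphic and its differential at the sink is the identity, so it is an embedding near the sink.

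The identity $\Psi_{\mu^{m+j}}=\operatorname{diag}(\mu,\mu,\mu^2)^{-j}\,\Psi_{\mu^m}\,g^j$ extends both the convergence and the embedding property to $B$. Evenness holds because $Z$ is invariant under $Q\mapsto-Q$. Finally, $Z$ has planar divergence $-2$ on $Q=0$, so each $\Psi_\delta$ has planar Jacobian $e^{-2\tau}/\delta^2=1$ there. ∎

## 6.3 Acting on focused states

Let $\mathcal M$ be the family of smooth maps $G$, from open subsets of $\mathbb R^2$ into $\mathbb R^2$, for which there are maps $H_\delta$, attainable with lengths $o(\delta^{-2})$, such that
$$
M_\delta^{-1}H_\delta M_\delta\to G\times\mathrm{id}.
\tag{8}
$$

**Lemma 9** *The family $\mathcal M$ satisfies the hypotheses of Lemma 6(b) with $O=\mathbb R^2$.*

*Proof* The family contains the identity and is closed under composition. It is also closed under limits. Indeed, if $G_j\to G$ and $H_{j,\delta}$ works for $G_j$, then $H_{j(\delta),\delta}$ works for $G$ when $j(\delta)\to\infty$ slowly enough.

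We have $-W'(1+\xi)=-2\xi+5\xi^2+O(\xi^3)$. After conjugation by $M_\delta$, the following maps fix $Q$ and act on $(x_1,x_2)$ as shown, where $\beta\in\mathbb R$ and $t,c>0$:
$$
\begin{aligned}
T_{-z\delta\beta}&:\ (x_1,\ x_2+\beta)+O(\delta),\\
L_{tz}&:\ (x_1+tx_2,\ x_2)+O(\delta^3),\\
\Lambda_c&:\ (x_1,\ x_2-2cx_1+5c\delta x_1^2)+O(\delta^2).
\end{aligned}
\tag{9}
$$
The limits of the last two maps are linear shears. When $2ct=3$, their product has determinant $1$ and trace $-1$, so it has order three. The inverses of these shears therefore belong to $\mathcal M$ as well. Hence $\mathcal M$ contains $SL_2(\mathbb R)$ and, by the first line of (9), all translations.

Now take $t=1$ and $c=3/2$. By (9),
$$
K_\delta:=M_\delta^{-1}(L_z\Lambda_{3/2})^3M_\delta=\mathrm{id}+\delta\,(Y,0)+O(\delta^2),
$$
where $Y$ is a homogeneous quadratic field in $(x_1,x_2)$ that does not depend on $Q$. It is divergence-free, because $K_\delta$ preserves area for each $Q$. To see that $Y\neq0$, put $\eta=15\delta/2$. Up to $O(\delta^2)$, the three steps give
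$$
(1,0)\mapsto(-2+\eta,\,-3+\eta)\mapsto(1+3\eta,\,3+2\eta)\mapsto(1-3\eta,\,-6\eta).
$$

By Lemma 1, $K_\delta^{\lfloor t/\delta\rfloor}\to e^{tY}\times\mathrm{id}$ for $t\ge0$. The length used is at most $3t/\delta=o(\delta^{-2})$, so $e^{tY}\in\mathcal M$. Conjugating by $-\mathrm{id}\in SL_2(\mathbb R)$ gives $e^{-tY}\in\mathcal M$. ∎

## 6.4 Completing the proof

*Proof of Theorem 2(a)* We use $R$ and $S_\lambda$ also for their actions on the plane $Q=0$. The change of coordinates $(u,P)\mapsto(\nu,y)$ has constant Jacobian $-1$.

It suffices to treat a relatively compact convex open subset of $V$, which we rename $V$. For large $\lambda$, the domain and the image of $F_\lambda=S_\lambda^{-1}FS_\lambda$ then lie in $\Delta$. The maps $\psi_0S_\lambda^{-1}$ and $R\psi_0RS_\lambda^{-1}F$ are embeddings of $V$ with the same constant Jacobian. By Lemmas 6 and 9,
$$
G=R\psi_0R\,F_\lambda\,\psi_0^{-1}\in\mathcal M .
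$$

Choose $H_\delta$ as in (8), and let $J_\delta=S_{\delta^{-2}}e^{\tau Z}$. By Lemma 7 and the three rules, the map
$$
(RJ_\delta^{-1}R)\,(S_{\delta^{-2}}H_\delta S_{\delta^2})\,J_\delta
=R\Psi_\delta^{-1}R\,(M_\delta^{-1}H_\delta M_\delta)\,\Psi_\delta
$$
is attainable with length $1+o(1)$. The equality holds because $R$ commutes with $M_\delta$ and with the scalings. Letting $\delta\to0$ for fixed $\lambda$, we find that
$$
R\Psi^{-1}R\,(G\times\mathrm{id})\,\Psi=RE^{-1}R\,(F_\lambda\times\mathrm{id})\,E,\qquad E=(\psi_0\times\mathrm{id})^{-1}\Psi,
\tag{10}
$$
is attainable with length $1$.

The embedding $E$ does not depend on $\lambda$. It is defined near $\Delta\times\{0\}$ and fixes that set pointwise. It also preserves $Q$ and commutes with $Q\mapsto-Q$. Hence $E=\mathrm{id}+Q^2(e_1,e_2,0)$ with smooth functions $e_1,e_2$, and
$$
S_\lambda ES_\lambda^{-1}=\mathrm{id}+Q^2\,(\lambda^{-2}e_1,\ \lambda^{-1}e_2,\ 0),
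$$
where $e_1,e_2$ are evaluated at $(\nu,y/\lambda,Q/\lambda)$. This map tends to the identity on $\Omega$ as $\lambda\to\infty$. The same argument applies to $E^{-1}$.

Conjugating (10) by $S_\lambda$ therefore gives maps that are attainable with length $1/\lambda$ and converge to $F\times\mathrm{id}$. ∎

*Proof of Theorem 2(b)* In the coordinates $(u,P,Q)$, injections are translations and the field (3) is divergence-free. A change of conductor only rotates $(P,Q)$. Hence all feeder maps, and all their limits, have Jacobian $1$.

Conversely, apply Lemma 6 with $O=\Omega$ to the family of maps attainable with length $0$. By part (a), for each of the two conductors, $\mathfrak g$ contains the fields
$$
\partial_u,\qquad \partial_P,\qquad u\,\partial_P,\qquad P\,\partial_u,\qquad u^2\partial_P,
$$
whose time-$t$ maps in $I\times\mathbb R$ have convex domains and Jacobian $1$.

Since the conductors are linearly independent, the span of these fields contains $\mathcal D_0$. In fixed linear coordinates with $x_1=u$, it also contains $x_1\partial_j$ and $x_j\partial_1$ for $j=2,3$, and these generate $\mathcal D_1$. The last listed field is a nonzero element of $\mathcal D_2$. Lemma 6(b), with $F_0$ the inclusion and $F_1=F$, completes the proof. ∎

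# 7 Proof of the curve theorem

With two conductors, let $n=3$ and use the coordinates $(u,P,Q)$. Embeddings are dense among smooth maps of a compact interval into $\mathbb R^3$ [11, Ch. 2], so we may assume that $\Gamma$ is an embedding. With one conductor, let $n=2$ and use $(u,P)$. The constant value of $Q$ is then supplied by a final injection.

Reparameterize $\Gamma$ by $x_1=\log((1-t)a'+tb')$, and extend it smoothly a little beyond its endpoints. Let $K=[\log a',\log b']\times\{\mathbf 0\}\subset\mathbb R^n$. Choose smooth vectors $\mathbf w_2(x_1),\dots,\mathbf w_n(x_1)$ with $\det(\Gamma',\mathbf w_2,\dots,\mathbf w_n)=1$, and put
$$
\Theta(\mathbf x)=\Gamma(x_1)+\sum_{j=2}^nx_j\mathbf w_j(x_1),
$$
$$
\Xi(\mathbf x)=\Big(x_1,\dots,x_{n-1},\ \int_0^{x_n}\det D\Theta(x_1,\dots,x_{n-1},\xi)\,d\xi\Big).
$$
Both maps are embeddings near $K$, they have the same Jacobian, and $\Xi$ fixes $K$ pointwise. On a thin open box around $K$, the map $F=\Theta\,\Xi^{-1}$ is therefore an embedding with Jacobian $1$. It stays inside the band and sends $(x_1,\mathbf 0)$ to $\Gamma(x_1)$.

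By Theorem 2, some feeder map of length less than $\varepsilon/2$ sends the curve $t\mapsto((1-t)a'+tb',0)$ to within $\varepsilon/2$ of the given curve in $C^r$.

It remains to equalize the lines. Let $z_1$ be one of the given conductors. Choose $m$ with $|s|/m<\varepsilon$ for every injection $s$ of this feeder. Replace each $T_s$ by $(L_{hz_1}T_{s/m})^m$, and each $L_{tz}$ by $(L_{hz}T_0)^{\lfloor t/h\rfloor}$. As $h\to0$, the new feeder map and its length converge to the old ones. The intermediate states stay in a compact subset of $\Omega$, so the line angles tend to zero.

For small $h$, the new feeder is a sequence of injections, each followed by one line of length $h$. It thus describes a path network, read from the leaf to the root, that satisfies item 3. The leaf voltage magnitude determines all states and all voltage ratios through (1), and the condition $v_1>0$ fixes the phases. All voltage magnitudes stay in the band, and the final state is $(v_1,-s_1)$. This proves items 1 and 2. ∎
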